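\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Acc}{\mathrm{Acc}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Fairness Despite Manipulation: Reversal-Free Lotteries for a Shared, Unknown Norm Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier trained to be group-fair can become less fair than an accuracy-maximizing one once agents misreport their features. Estornell, Das, Liu and Vorobeychik identified this \emph{fairness reversal}. We show how to prevent it without knowing the manipulation cost or the budget. We assume that features lie in $\R^d$ and that all agents have the same compact, connected, symmetric set of affordable changes, as under any shared norm cost.

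A black-box transformation turns any classifier into a lottery over group-blind deterministic classifiers. Agents see the drawn classifier before responding, and rates are averaged over the draw. Manipulation then multiplies every agent's probability of rejection by the same factor. Hence, on every population and at every budget, gaps in positive, true positive and false positive rates never grow, and two classifiers transformed at the same scale never change order in fairness or in accuracy.

If the labels are separated by $\Delta$ in $\ell_\infty$ and each feature can move by at most $\rho\Delta$, where $\rho<1$, the transformation achieves error at most $d\rho(1+2\ln(1/\rho))$. In the worst case, any lottery that preserves exact fairness on all populations under all norms has error at least $(1-o(1))\,d\rho\ln(1/(d\rho))$ as $d\rho\to0$. Finally, on one explicit population, even approximate parity of false positive rates under all norms forces error $\Omega(\min\{1,d\rho\})$, and no accurate deterministic classifier attains it.
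\end{abstract}

\section{Introduction}

A lender or an admissions office usually certifies the fairness of a classifier on data collected before the classifier was published. After publication, applicants who fall just short can adjust what they report. If one group is concentrated near the decision boundary, that group collects most of the gain and the certificate no longer holds. \citet{E21} showed that this can leave a fair classifier less fair than the conventional classifier it replaced, even when all agents face the same cost.

Their work leaves a design question: can one build a classifier that does not have this defect? A designer who knows the cost and the budget can simulate the response and impose fairness on the result. But these quantities are hard to measure, and a certificate obtained at one budget need not hold at another. We ask for a single rule whose certificate holds for every norm and every budget, and for every pair of groups that an auditor may later examine.

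\smallskip
\noindent{\bf Summary of results: }
We work with features in $\R^d$, a translation-invariant cost shared by all agents, and lotteries whose outcome is shown to the agent. All rates are averaged over the lottery.

Our main result, Theorem~\ref{thm:main}, converts any classifier into a lottery whose rejection probabilities satisfy
\[
\Pb(x\text{ rejected when strategic})=r\cdot\Pb(x\text{ rejected when truthful}).
\]
The factor $r\in(0,1]$ depends on neither $x$ nor the classifier. The identity holds whenever the affordable changes form a compact, connected, symmetric set, and the construction is not told what that set is. It rules out reversals of fairness and of accuracy between classifiers transformed at the same scale. Within this family, one run of an ordinary fair learner on noisy data optimizes the weighted accuracy--fairness objective for all such costs at once (Corollary~\ref{cor:learn}).

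The guarantee costs accuracy. For separated labels, Theorem~\ref{thm:price} shows that the worst-case loss is within a factor $2+o(1)$ of the best possible, for fixed dimension and small budgets. Theorem~\ref{thm:rigid} shows that the guarantee becomes essentially unattainable if the draw is concealed from budget-constrained agents, or if arbitrary one-sided costs must also be covered. Theorem~\ref{thm:hard} gives a population on which a loss linear in the dimension persists even though the designer knows the population and tolerates a gap of $1/4$.

\smallskip
\noindent{\bf Memorylessness and fairness: }
Under a threshold rule, the distance from a rejected agent to acceptance is determined by the agent's feature, so it carries information about the group. We remove that information. Cut the line at the points of a Poisson process, accept every cut point, and classify each remaining interval by its midpoint. The distances from an agent to the two neighboring cuts are independent exponentials. Their \emph{difference} determines the truthful decision, and their \emph{minimum} determines whether manipulation succeeds. The difference and the minimum are independent. Manipulation therefore helps a uniformly random share of the rejected agents.

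\section{Related Work}

Strategic classification was formalized by \citet{H16}. The closest earlier work is that of \citet{E21,E23}. They relate fairness reversal to the selectivity of the fair classifier, and characterize it for thresholds under single-crossing conditions. Our guarantee needs no condition on the distribution or on the hypothesis class.

Several papers design fair rules for strategic agents. \citet{G19} and \citet{KC23} reduce disparities in the cost of reaching acceptance. \citet{D24} learn minimax-fair lotteries whose draw is revealed before agents respond, and we adopt their order of play. \citet{ZK25} randomize a threshold to obtain individual and group fairness. These methods take the cost as an input. In return, several of them handle group-specific costs, a source of inequity identified by \citet{Hu19} and \citet{M19} that our main theorem does not remove. \citet{L26} mitigate reversal by partly hiding the fairness constraint from agents. \citet{RR24} treat unknown costs with worst-case risk as the objective. \citet{BG20} use concealed Lipschitz randomization to deter manipulation, which relies on the cost being large enough. To our knowledge, no earlier method preserves the fairness of general classifiers under all norms and all budgets.

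The ingredients of our construction are classical. The independence of the minimum and the difference of two exponentials was studied by \citet{F64}. Random axis-parallel partitions appear in random binning \citep{RR07} and the Mondrian process \citep{RT08}. Random quantizers with exactly Laplace error are known \citep{HL22,S23}, and so is smoothing a classifier with Laplace noise \citep{L19}. Our contribution is to use such a partition to make the success of manipulation independent of the truthful decision, and to show that the resulting loss is nearly unavoidable.

\section{Preliminaries}

A \emph{population} $\D$ is a distribution of $(g,x,y)\in\{0,1\}\times\R^d\times\{0,1\}$, giving an agent's group, features and label. Each pair $(g,y)$ has positive probability. A deterministic classifier is a closed acceptance set $S\subseteq\R^d$. It does not see $g$.

Reporting $x'$ in place of $x$ costs $c(x'-x)$, and agents have a budget $B$. The \emph{reach} is the set $K=\{v:c(v)\le B\}$, which we assume is compact and contains $0$. An agent ends up accepted exactly when $(x+K)\cap S\ne\emptyset$, and its label does not change. The utility model of \citet{H16} is the case $B=1$, with ties broken toward acceptance. Truthful agents have $K=\{0\}$, which we indicate by the subscript $0$.

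\begin{definition}
\textbf{(Balanced reach):} $K$ is \emph{balanced} if its projection on each coordinate $j$ is an interval of the form $[-B_j(K),B_j(K)]$.
\end{definition}

Every connected reach with $K=-K$ is balanced. This covers balls of any radius in any norm, quadratic costs, and such costs with some features held immutable.

A \emph{lottery} $L$ is a random closed set $S$, drawn independently of the agent and shown to the agent before the report. Its rejection probability is
\[
q_K(x)=\Pb\big((x+K)\cap S=\emptyset\big).
\]
The positive rate (PR) of group $g$ is $1-\E[q_K(x)\mid g]$. The true and false positive rates (TPR, FPR) condition also on $y=1$ and on $y=0$. Fix one of these three metrics and write it as $\M_K(L;g)$. Write $\Acc_K(L)$ for accuracy. Following \citet{E21}, unfairness and the $\alpha$-fair objective, for $\alpha\in[0,1]$, are
\[
U_K(L)=|\M_K(L;1)-\M_K(L;0)|,\qquad J_K(L)=(1-\alpha)\Acc_K(L)-\alpha U_K(L).
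\]
A \emph{fairness reversal} between $L_F$ and $L_C$ occurs if $U_0(L_F)<U_0(L_C)$ but $U_K(L_F)>U_K(L_C)$.

A \emph{score} is a measurable map $f:\R^d\to[0,1]$, read as an acceptance probability. Ordinary classifiers are scores. We write $U(f;\D)$, $\Acc(f;\D)$ and $J(f;\D)$ for the statistics of a score on truthful agents.

\begin{definition}\label{def:pres}
\textbf{(Fairness-preserving):} A lottery $L$ is \emph{fairness-preserving} if, for every population and every norm ball $K$ centered at $0$, $U_0(L)=0$ implies $U_K(L)=0$.
\end{definition}

Our construction has a stronger property than this. We use the weak form to state lower bounds.

\section{Classifiers on a Single Variable}

\subsection{Preliminaries and preparations}

We define the construction in every dimension, then analyze $d=1$ first.

\begin{definition}
\textbf{(Grid lottery):} Fix a score $f$ and a scale $s>0$. Draw independent Poisson processes $\Pi_1,\dots,\Pi_d$ on $\R$ of rate $1/(2s)$, and an independent $T$ uniform on $(0,1)$. The hyperplanes $\{x:x_j=t\}$ with $t\in\Pi_j$ are \emph{walls}. They cut $\R^d$ into open boxes called \emph{cells}. The lottery $W_sf$ accepts every wall, and every cell whose center $z$ has $f(z)\ge T$.
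\end{definition}

The acceptance set is closed because its complement is a union of cells. Classifying a report takes $d$ interval lookups and one call to $f$. Throughout, $Z$ denotes an independent noise vector whose coordinates are independent with the Laplace density $e^{-|t|/s}/(2s)$.

\begin{lemma}\label{lem:mem}
Let $\Pi$ be a Poisson process on $\R$ of rate $1/(2s)$, let $x\in\R$, and let $z$ be the midpoint of the gap of $\Pi$ containing $x$. For every $B\ge0$ and every Borel set $A\subseteq\R$,
\[
\Pb\big(\Pi\cap[x-B,x+B]=\emptyset,\ z-x\in A\big)=e^{-B/s}\,\Pb(Z_1\in A).
\]
\end{lemma}

All proofs that are omitted or sketched in the main text are given in full in the supplement.

\subsection{Fair vs.\ baseline classifiers under the grid lottery}

\begin{theorem}\label{thm:one}
Let $d=1$ and $K=[-B,B]$. For every population and any two scores $f_F,f_C$,
\[
U_K(W_sf_F)-U_K(W_sf_C)=e^{-B/s}\big(U_0(W_sf_F)-U_0(W_sf_C)\big).
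\]
In particular, no budget produces a fairness reversal between the two lotteries.
\end{theorem}

\begin{proof}
Under $W_sf$, an agent at $x$ is rejected exactly when $[x-B,x+B]$ contains no wall and $f(z)<T$. By Lemma~\ref{lem:mem}, $q_K(x)=e^{-B/s}(1-\E f(x+Z))=e^{-B/s}q_0(x)$. Taking conditional expectations in each group gives $U_K=e^{-B/s}U_0$.
\end{proof}

For an ordinary threshold $\theta$, manipulation moves the effective threshold to $\theta-B$. It thus translates the graph of unfairness against $\theta$, and two thresholds can change order as they pass its peak. Under the grid lottery, manipulation rescales the graph, so it no longer matters which classifier is more selective.

\section{Multivariate Classifiers}

In higher dimensions the shape of $K$ is unknown as well as its size. Walls are hyperplanes, so whether an agent can reach one depends only on the coordinate projections of $K$. Let $\D^s$ be the law of $(g,x+Z,y)$.

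\begin{theorem}\label{thm:main}
For every score $f$, every $s>0$, every balanced reach $K$ and every $x\in\R^d$, the lottery $W_sf$ satisfies
\begin{equation}\label{eq:main}
q_K(x)=r(K)\big(1-\E f(x+Z)\big),\qquad r(K)=\exp\Big(-\frac1s\sum_{j=1}^dB_j(K)\Big).
\end{equation}
Consequently, for every population and for each of PR, TPR and FPR,
\begin{align*}
U_K(W_sf)&=r(K)\,U(f;\D^s),\\
\Acc_K(W_sf)&=r(K)\Acc(f;\D^s)+(1-r(K))\,\Pb(y=1).
\end{align*}
Thus manipulation never increases the unfairness of $W_sf$. It never changes the order of $W_sf$ and $W_sf'$ in unfairness, in accuracy, or in the $\alpha$-fair objective.
\end{theorem}

\begin{proof}[Proof Sketch]
An agent who cannot reach a wall is confined to one cell. Apply Lemma~\ref{lem:mem} in each coordinate and multiply.
\end{proof}

Identity~\eqref{eq:main} holds at each point $x$. The gap between any two subpopulations is therefore multiplied by $r(K)$, including subgroups of the kind audited by \citet{K18} that were not named during training. If $f$ is exactly fair on $\D^s$, then $W_sf$ is exactly fair for every balanced reach. In that case no competing classifier, transformed or not, can overtake it in fairness.

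Because $\D^s$ does not involve the cost, training can be left to a standard fair learner, such as that of \citet{A18}, run on noisy features. Let $\tau_s$ be the largest total variation distance between the laws of $x$ and $x+Z$ conditional on a value of $(g,y)$. If $x$ has a density, then $\tau_s\to0$ as $s\to0$.

\begin{corollary}\label{cor:learn}
Suppose $\hat f$ maximizes $J(\cdot\,;\D^s)$ over a class $\mathcal H$ of scores. Then, simultaneously for all balanced $K$, the lottery $W_s\hat f$ maximizes $J_K$ over $\{W_sf:f\in\mathcal H\}$, and
\[
J_K(W_s\hat f)\ \ge\ \sup_{f\in\mathcal H}J(f;\D)-2\tau_s-\frac1s\sum_jB_j(K).
\]
If $\mathcal H$ contains all scores, the supremum is at least $J_K(L)$ for every lottery $L$, including lotteries designed with knowledge of $K$.
\end{corollary}

\subsubsection*{Agents with different costs:}
Suppose each agent has its own balanced reach, independent of $x$ given $(g,y)$. By \eqref{eq:main}, the rejection rate among agents of type $(g,y)$ is multiplied by $r_{g,y}=\E[r(K)\mid g,y]$. If these four numbers agree, the population-level conclusions of Theorem~\ref{thm:main} hold with their common value. If they differ, fairness can be lost. They do not depend on $f$, however, and they are all that the designer needs to know about the costs in order to write down the fairness constraint after manipulation.

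\subsubsection*{The price in accuracy:}
The grid lottery blurs the classifier and gives every agent some chance to cheat. We now compare the resulting loss with the best possible. Fix $0<R<\Delta$, and put
\[
\rho=R/\Delta,\qquad C=[-R,R]^d .
\]
Let $N$ and $P$ be sets of negative and positive feature vectors at $\ell_\infty$-distance at least $\Delta$. The \emph{worst-case error} of a lottery on $(N,P)$ is
\[
\max\Big\{\sup_{x\in N}(1-q_C(x)),\ \sup_{x\in P}q_0(x)\Big\}.
\]
This is the largest misclassification probability over all these agents and all reaches $K\subseteq C$. Without a fairness requirement, accepting the closure of $P$ makes it zero. The bound $R$ limits only the reaches at which we ask for accuracy. Fairness is required at all budgets.

\begin{theorem}\label{thm:price}
\begin{enumerate}
\item[(a)] For every such pair $(N,P)$, some grid lottery has worst-case error at most $d\rho\,(1+2\ln(1/\rho))$.
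\item[(b)] For every $\kappa\in(0,1)$ there is $H_\kappa>0$, independent of $d$, such that the following holds whenever $d\rho\le H_\kappa$. On $N=(-\infty,0]^d$ and $P=\{x:\max_jx_j\ge\Delta\}$, every fairness-preserving lottery has worst-case error greater than $\kappa\,d\rho\ln(1/(d\rho))$.
\end{enumerate}
\end{theorem}

For fixed $d$, the ratio of the two bounds tends to $2/\kappa$ as $\rho\to0$. It is bounded by an absolute constant, uniformly in $d$, when $\kappa=1/2$, $\rho\le d^{-2}$ and $d\rho$ is small. Part (b) assumes nothing about the shape of the acceptance sets.

\begin{proof}[Proof Sketch]
For (a), choose $s$ to balance the two losses. For (b), preserving fairness forces $q_K$ to be an affine function of $q_0$. Build $C$ one coordinate at a time. If the error is $\varepsilon$, some coordinate lowers the average rejection probability on $N$ by at most $\varepsilon/d$. A convexity inequality extends this bound to further steps of length $R$ in that coordinate. The affine relation then implies that $q_0$, up to an additive $O(\varepsilon)$, can shrink only by a factor of about $1-\varepsilon/d$ per step. It must fall from about $1$ to $\varepsilon$ in about $1/\rho$ steps.
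\end{proof}

\subsubsection*{Concealed draws and one-sided costs:}
A designer might instead publish an upper semicontinuous score $p$ and toss the coin after the report. An agent with reach $K$ is then accepted with probability $\max_{x+K}p$. These are the probabilities of the lottery $S=\{p\ge T\}$, so Definition~\ref{def:pres} and our lower bounds apply to such \emph{concealed} rules. Deterministic classifiers are a special case.

\begin{theorem}\label{thm:rigid}
\begin{enumerate}
\item[(a)] A fairness-preserving concealed rule on $\R^d$ is either constant or of the form $p(x)=\bar p-\gamma e^{-|w\cdot x-t|}$ with $\gamma>0$ and $w\ne0$.
\item[(b)] If a lottery satisfies the implication in Definition~\ref{def:pres} for every population and every one-sided segment $K=[0,v]$, then $q_0$ is constant.
\end{enumerate}
\end{theorem}

The rules in (a) only penalize closeness to a single hyperplane, and cannot express even a soft threshold. With hard budgets, revealing the draw is therefore necessary for a general guarantee. Part (b) shows that the balance assumption cannot simply be dropped.

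\section{A Hard Population}

Theorems~\ref{thm:price}(b) and \ref{thm:rigid} concern guarantees that hold on all populations. We close by showing that much of the difficulty remains on a single known population, and for approximate fairness.

Let $\eta=R/(600d)$, $Q=[-\eta,\eta]^d$ and $\Omega=[-66\Delta,-2\Delta]^d$. In the population $\D^\star$, $g$ and $y$ are independent fair bits. Positive agents of either group choose a coordinate $j$ uniformly and are uniform on $Q+2\Delta e_j$. Negative agents of group $1$ are uniform on $Q$, and negative agents of group $0$ are uniform on $\Omega$. Accepting the support of the positive agents gives zero error for every reach inside $C$.

\begin{theorem}\label{thm:hard}
The following hold on $\D^\star$.
\begin{enumerate}
\item[(a)] Every deterministic classifier with error below $1/4$ at reach $C$ has FPR unfairness at least $0.49$ under the $\ell_\infty$ cost at some budget.
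\item[(b)] Every lottery with FPR unfairness at most $1/4$ for all norm balls has error at least $\min\{1,d\rho\}/50$ at reach $\{0\}$ or at reach $C$.
\item[(c)] If $d\rho<1/2$, some grid lottery has zero PR, TPR and FPR unfairness for every balanced reach, and error at most $d\rho(1+2\ln(1/\rho))$ for every reach inside $C$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
For (a), the agents in $Q$ all become able to cheat at nearly the same budget, while the acceptance rate in $\Omega$ can only grow gradually. For (b), a move of $2\Delta$ along a single axis takes $Q$ to the positives. Fairness then requires acceptance points along most axes throughout $\Omega$, and agents close to those points exploit them at budget $R$. Part (c) adjusts the score of Theorem~\ref{thm:price}(a) to be exactly fair on noisy data.
\end{proof}

\smallskip
\noindent{\bf Limitations: }
Our results are theoretical, and we report no experiments. If all agents share one draw, fairness holds only in expectation. With an independent draw for each of $n$ agents, their realized acceptance rate is within $\sqrt{\ln(2/\delta)/(2n)}$ of its expectation with probability $1-\delta$, by Hoeffding's inequality. The drawn classifiers are not monotone, and reports must be allowed to range over $\R^d$. When $\sum_jB_j(K)$ is much larger than $s$, the guarantee still holds but nearly everyone is accepted. We have not closed the factor $2$ in Theorem~\ref{thm:price}, or the gap between $\ln(1/\rho)$ and $\ln(1/(d\rho))$.

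\begin{thebibliography}{99}
\bibitem[Agarwal et~al.(2018)]{A18} A.~Agarwal, A.~Beygelzimer, M.~Dud\'ik, J.~Langford, and H.~Wallach. A reductions approach to fair classification. \emph{ICML}, 2018.
\bibitem[Braverman and Garg(2020)]{BG20} M.~Braverman and S.~Garg. The role of randomness and noise in strategic classification. arXiv:2005.08377, 2020.
\bibitem[Diana et~al.(2024)]{D24} E.~Diana, S.~Sharifi-Malvajerdi, and A.~Vakilian. Minimax group fairness in strategic classification. arXiv:2410.02513, 2024.
\bibitem[Estornell et~al.(2021)]{E21} A.~Estornell, S.~Das, Y.~Liu, and Y.~Vorobeychik. Unfairness despite awareness: Group-fair classification with strategic agents. arXiv:2112.02746, 2021.
\bibitem[Estornell et~al.(2023)]{E23} A.~Estornell, S.~Das, Y.~Liu, and Y.~Vorobeychik. Group-fair classification with strategic agents. \emph{FAccT}, 2023.
\bibitem[Ferguson(1964)]{F64} T.~S. Ferguson. A characterization of the exponential distribution. \emph{Annals of Mathematical Statistics}, 35, 1964.
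\bibitem[Gupta et~al.(2019)]{G19} V.~Gupta, P.~Nokhiz, C.~Dutta Roy, and S.~Venkatasubramanian. Equalizing recourse across groups. arXiv:1909.03166, 2019.
\bibitem[Hardt et~al.(2016)]{H16} M.~Hardt, N.~Megiddo, C.~Papadimitriou, and M.~Wootters. Strategic classification. \emph{ITCS}, 2016.
\bibitem[Hegazy and Li(2022)]{HL22} M.~Hegazy and C.~T. Li. Randomized quantization with exact error distribution. \emph{IEEE Information Theory Workshop}, 2022.
\bibitem[Hu et~al.(2019)]{Hu19} L.~Hu, N.~Immorlica, and J.~W. Vaughan. The disparate effects of strategic manipulation. \emph{FAT*}, 2019.
\bibitem[Kearns et~al.(2018)]{K18} M.~Kearns, S.~Neel, A.~Roth, and Z.~S. Wu. Preventing fairness gerrymandering: Auditing and learning for subgroup fairness. \emph{ICML}, 2018.
\bibitem[Keswani and Celis(2022)]{KC23} V.~Keswani and L.~E. Celis. Addressing strategic manipulation disparities in fair classification. arXiv:2205.10842, 2022.
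\bibitem[Lecuyer et~al.(2019)]{L19} M.~Lecuyer, V.~Atlidakis, R.~Geambasu, D.~Hsu, and S.~Jana. Certified robustness to adversarial examples with differential privacy. \emph{IEEE Symposium on Security and Privacy}, 2019.
\bibitem[Lv et~al.(2026)]{L26} X.~Lv, C.~Zheng, Y.~Mao, et~al. Partial fairness awareness: Belief-guided strategic mechanism for strategic agents. arXiv:2606.00826, 2026.
\bibitem[Milli et~al.(2019)]{M19} S.~Milli, J.~Miller, A.~Dragan, and M.~Hardt. The social cost of strategic classification. \emph{FAT*}, 2019.
\bibitem[Molchanov(2005)]{M05} I.~Molchanov. \emph{Theory of Random Sets}. Springer, 2005.
\bibitem[Rahimi and Recht(2007)]{RR07} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
\bibitem[Rosenfeld and Rosenfeld(2024)]{RR24} E.~Rosenfeld and N.~Rosenfeld. One-shot strategic classification under unknown costs. \emph{ICML}, 2024.
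\bibitem[Roy and Teh(2008)]{RT08} D.~M. Roy and Y.~W. Teh. The Mondrian process. \emph{NIPS}, 2008.
\bibitem[Shahmiri et~al.(2023)]{S23} A.~M. Shahmiri, C.~W. Ling, and C.~T. Li. Communication-efficient Laplace mechanism for differential privacy via random quantization. arXiv:2309.06982, 2023.
\bibitem[Zuo and Khalili(2026)]{ZK25} Z.~Zuo and M.~M. Khalili. Individual fairness in strategic classification. arXiv:2602.05084, 2026.
\end{thebibliography}

\appendix
\section*{Supplement}

\subsection*{Two facts about lotteries}

For any lottery, $q_K$ decreases as $K$ grows. If $K$ is compact, convex and symmetric, possibly with empty interior, then $K^{(n)}=K+[-1/n,1/n]^d$ is a norm ball. A compact set disjoint from a closed set is at positive distance from it, so
\begin{equation}\label{eq:lim}
q_{K^{(n)}}(x)\uparrow q_K(x)\quad\text{for every }x.
\end{equation}
We write $C_j=[-R,R]^j\times\{0\}^{d-j}$, so that $C_0=\{0\}$ and $C_d=C$.

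\begin{lemma}\label{lem:aff}
If a lottery is fairness-preserving, then for every compact, convex, symmetric $K$ there are constants $a(K),b(K)$ such that $q_K=a(K)q_0+b(K)$ on $\R^d$.
\end{lemma}

\begin{proof}
Suppose $q_0(x)=tq_0(x')+(1-t)q_0(x'')$ with $t\in[0,1]$. Place group $0$ at $x$, and place group $1$ at $x'$ and $x''$ with probabilities $t$ and $1-t$. Let $y$ be an independent fair bit, so that the three metrics coincide. Then $U_0=0$, and hence
\[
q_K(x)=tq_K(x')+(1-t)q_K(x'')
\]
for every norm ball $K$. By \eqref{eq:lim}, the same holds for every $K$ in the statement.

If $q_0$ is constant, taking $t=1$ shows that $q_K$ is constant. Otherwise fix two points with different values of $q_0$, and take any third point. One of the three values of $q_0$ is a convex combination of the other two, so the three pairs $(q_0,q_K)$ are collinear. All pairs therefore lie on one nonvertical line.
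\end{proof}

The next lemma restates the monotonicity and submodularity of the hitting probabilities of a random set \citep{M05}.

\begin{lemma}\label{lem:ineq}
Fix any lottery, a reach $K$ and a vector $v$, and let $K_n=K+[-nv,nv]$. Then
\begin{align}
q_{K_{n+1}}(x)&\le q_{K_n}(x+v) &&(n\ge0),\label{eq:i1}\\
q_{K_n}(x+v)+q_{K_n}(x-v)&\le q_{K_{n+1}}(x)+q_{K_{n-1}}(x) &&(n\ge1).\label{eq:i2}
\end{align}
\end{lemma}

\begin{proof}
The inclusion $x+v+K_n\subseteq x+K_{n+1}$ gives \eqref{eq:i1}. For $n\ge1$, the two sets $x\pm v+K_n$ have union $x+K_{n+1}$, and each contains $x+K_{n-1}$. Let $F_\pm$ be the events that $S$ misses them. Then $\Pb(F_+\cap F_-)=q_{K_{n+1}}(x)$ and $\Pb(F_+\cup F_-)\le q_{K_{n-1}}(x)$. Adding gives \eqref{eq:i2}.
\end{proof}

\subsection*{Proofs}

\begin{proof}[Proof: (Lemma \ref{lem:mem})]
The event $F$ that $\Pi$ misses $[x-B,x+B]$ has probability $e^{-2B/(2s)}=e^{-B/s}$. Let $x+B+E_+$ be the first point of $\Pi$ to the right of this interval, and let $x-B-E_-$ be the last point to its left. The restrictions of $\Pi$ to disjoint sets are independent. Hence $E_+$, $E_-$ and $F$ are independent, and $E_\pm$ are exponential with mean $2s$. On $F$, these two points bound the gap containing $x$, so $z-x=(E_+-E_-)/2$. This is a difference of independent exponentials of mean $s$, which has the law of $Z_1$.
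\end{proof}

\begin{proof}[Proof: (Theorem \ref{thm:main})]
Almost surely $x$ lies in a cell. Call its center $z$, and write $B_j=B_j(K)$. Since $K$ is balanced, $x+K$ misses all walls exactly when $\Pi_j$ misses $[x_j-B_j,x_j+B_j]$ for every $j$. Call this event $F$. Outside $F$ the agent reaches a wall and is accepted. On $F$ the set $x+K$ lies in the cell of $x$, so the agent is rejected exactly when $f(z)<T$.

By Lemma~\ref{lem:mem} and the independence of the $\Pi_j$, we have $\Pb(F)=r(K)$, and conditionally on $F$ the vector $z-x$ has the law of $Z$. Averaging over $T$ gives \eqref{eq:main}.

The signed gap between the groups is a difference of two conditional expectations of $q_K(x)$. Also $\Acc_K=\Pb(y=1)+\E[(1-2y)q_K(x)]$. Substituting \eqref{eq:main} gives both formulas. With $\pi=(1-\alpha)\Pb(y=1)$, they imply
\begin{equation}\label{eq:J}
J_K(W_sf)=r(K)J(f;\D^s)+(1-r(K))\,\pi .
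\end{equation}
Since $r(\{0\})=1$ and $0<r(K)\le1$, unfairness does not increase. Each of the three statistics is a strictly increasing affine function of its truthful value, with coefficients that do not depend on $f$. Orders are therefore preserved.
\end{proof}

\begin{proof}[Proof: (Corollary \ref{cor:learn})]
The first claim follows from \eqref{eq:J}. Passing from $\D$ to $\D^s$ changes the accuracy of a score by at most $\tau_s$ and its unfairness by at most $2\tau_s$. Hence $J(\hat f;\D^s)\ge\sup_{\mathcal H}J(f;\D)-2\tau_s$. Since $J\le1$ and $\pi\ge0$, equation \eqref{eq:J} gives
\[
J_K(W_s\hat f)\ge J(\hat f;\D^s)-(1-r(K)),
\]
and $1-r(K)\le\sum_jB_j(K)/s$. Finally, for any lottery $L$ the function $1-q_K$ is a score, and $J_K(L)=J(1-q_K;\D)$.
\end{proof}

\begin{proof}[Proof: (Theorem \ref{thm:price}(a))]
Let $s=\Delta/(2\ln(1/\rho))$. Let $f(z)=0$ if $z$ is at $\ell_\infty$-distance less than $\Delta/2$ from $N$, and $f(z)=1$ otherwise. Then
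\[
\Pb(\|Z\|_\infty\ge\Delta/2)\le de^{-\Delta/(2s)}=d\rho .
\]
Outside this event, $f(x+Z)$ is the correct label for every $x\in N\cup P$. By \eqref{eq:main}, $q_0\le d\rho$ on $P$. On $N$,
\[
1-q_C\le d\rho+(1-r(C))\le d\rho+dR/s=d\rho\,(1+2\ln(1/\rho)).\qedhere
\]
\end{proof}

\begin{proof}[Proof: (Theorem \ref{thm:price}(b))]
Put $H=d\rho$ and $\varepsilon=\kappa H\ln(1/H)$, and fix $\theta\in(0,1-\kappa)$. Take $H$ small enough that $\varepsilon<1/4$ and $3\varepsilon<1-\theta$. Suppose a fairness-preserving lottery has worst-case error at most $\varepsilon$.

\emph{Step 1: normalization.}
Choose a sequence $\ell\to\infty$ along which the average of $q_0$ over $[-\ell,0]^d$ converges to some $\bar q$. Then $\bar q\in[1-\varepsilon,1]$. Let $m=\inf q_0\in[0,\varepsilon]$. For a symmetric box $K$, possibly degenerate, use Lemma~\ref{lem:aff} to define
\[
\varphi(K)=a(K)\bar q+b(K),\qquad \psi(K)=a(K)m+b(K).
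\]
Then $\varphi(K)$ is the limit of the averages of $q_K$ over the same cubes. Since $q_K$ is bounded, translating it by a fixed vector does not change this limit. Also, $\psi(K)$ is the limit of $q_K(x_i)$ along any sequence with $q_0(x_i)\to m$. So $\varphi$ and $\psi$ are nonincreasing in $K$, $0\le\psi\le\varepsilon$, and $1-\varepsilon\le\varphi(K)\le1$ for $K\subseteq C$.

Let $u=(q_0-m)/(\bar q-m)\ge0$. Then
\begin{equation}\label{eq:u}
q_K=(\varphi(K)-\psi(K))\,u+\psi(K),\qquad u(0)\ge1-2\varepsilon,\qquad u\le2\varepsilon\text{ on }P.
\end{equation}

\emph{Step 2: choosing a coordinate.}
Since $\varphi(C_0)-\varphi(C_d)\le\varepsilon$, some $j$ has $\varphi(C_{j-1})-\varphi(C_j)\le\varepsilon/d$. Apply Lemma~\ref{lem:ineq} with $K=C_{j-1}$ and $v=Re_j$, so that $K_0=C_{j-1}$ and $K_1=C_j$. Write $\varphi_n=\varphi(K_n)$ and $\psi_n=\psi(K_n)$. Averaging \eqref{eq:i2} over the cubes gives $2\varphi_n\le\varphi_{n+1}+\varphi_{n-1}$. Hence
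\[
0\le\varphi_n-\varphi_{n+1}\le\varphi_0-\varphi_1\le\varepsilon/d\qquad\text{for all }n\ge0 .
\]

\emph{Step 3: choosing a budget.}
The differences $\psi_n-\psi_{n+1}$ are nonnegative and sum to at most $\varepsilon$. So some integer $n$ with $0\le n\le\theta d/\varepsilon$ has $\psi_n-\psi_{n+1}\le\varepsilon^2/(\theta d)$. Fix this $n$, and put $A=\varphi_n-\psi_n$. By Step 2,
\[
A\ge1-\theta-2\varepsilon,\qquad \varphi_{n+1}-\psi_{n+1}\ge A-\varepsilon/d .
\]

\emph{Step 4: slow decay.}
Substituting \eqref{eq:u} into \eqref{eq:i1} gives, for every $x$,
\[
A\,u(x+v)\ \ge\ \Big(A-\frac\varepsilon d\Big)u(x)-\frac{\varepsilon^2}{\theta d}
\ =\ A\,u(x)-\frac\varepsilon d\Big(u(x)+\frac\varepsilon\theta\Big).
\]
Let $\lambda=\varepsilon/(d(1-\theta-2\varepsilon))<1$. Dividing by $A$,
\[
u(x+v)+\varepsilon/\theta\ \ge\ (1-\lambda)\big(u(x)+\varepsilon/\theta\big).
\]
Iterate this $k=\lceil1/\rho\rceil$ times from $x=0$. Since $kv\in P$, \eqref{eq:u} yields
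\[
(2+1/\theta)\,\varepsilon\ \ge\ (1-\lambda)^k(1-2\varepsilon).
\]
As $H\to0$, each of $\varepsilon,\lambda,\rho$ tends to $0$ uniformly in $d$, and
\[
k\lambda\le\frac{(1+\rho)\,\kappa\ln(1/H)}{1-\theta-2\varepsilon}.
\]
Thus $(1-\lambda)^k(1-2\varepsilon)\ge H^{\kappa/(1-\theta)+o(1)}$, whereas $(2+1/\theta)\varepsilon=H^{1-o(1)}$. Since $\kappa/(1-\theta)<1$, this is a contradiction once $H$ is below a threshold depending only on $\kappa$.
\end{proof}

\begin{proof}[Proof: (Theorem \ref{thm:rigid}(a))]
Suppose $p$ is not constant. Let $\bar p=\sup p$ and $u=\bar p-p$. Then $u$ is lower semicontinuous, $0\le u\le1$ and $\inf u=0$.

Fix $v$. By Lemma~\ref{lem:aff}, $\min_{|\tau|\le t}u(x+\tau v)$ is an affine function of $u(x)$. It lies between $0$ and $u(x)$, and $\inf u=0$, so it equals $a_tu(x)$ for some $a_t\in[0,1]$. Nesting the minima gives $a_{t+t'}=a_ta_{t'}$. Lower semicontinuity at a point where $u>0$ gives $a_t\to1$ as $t\to0$. Hence $a_t=e^{-\sigma(v)t}$ for some finite $\sigma(v)\ge0$.

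If $u(x)=0$ at some point, then taking $v=x-x'$ gives $e^{-\sigma(v)}u(x')=0$ for every $x'$, which is impossible. So $h=-\ln u$ is finite and nonnegative, and
\begin{equation}\label{eq:eik}
\max_{|\tau|\le t}h(x+\tau v)=h(x)+\sigma(v)\,t\qquad\text{for all }x,v\text{ and }t\ge0 .
\end{equation}
Consider $k(\tau)=h(x+\tau v)$. By \eqref{eq:eik} it is $\sigma(v)$-Lipschitz, so it is constant if $\sigma(v)=0$. If $\sigma(v)>0$, it has no local maximum, strict or otherwise. A continuous function with this property is strictly monotone, or strictly decreasing and then strictly increasing. On each monotone piece, \eqref{eq:eik} forces the slope to be $\pm\sigma(v)$. Since $k\ge0$, it cannot be monotone on all of $\R$. Thus $k(\tau)=k(\tau_0)+\sigma(v)|\tau-\tau_0|$ for some $\tau_0$.

So $h$ is convex along every line, hence convex, and hence differentiable at some point. Let $w$ be its gradient there. The form of $k$ gives $\sigma(v)=|w\cdot v|$ for all $v$. Therefore $h$ is constant in directions orthogonal to $w$, and $w\neq0$ because $p$ is not constant. Taking $v=w$ gives $h(x)=h_0+|w\cdot x-t|$ for constants $h_0,t$. This is the claim, with $\gamma=e^{-h_0}$.
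\end{proof}

\begin{proof}[Proof: (Theorem \ref{thm:rigid}(b))]
The three-point argument of Lemma~\ref{lem:aff} applies directly to $K=[0,v]$, and gives $q_{[0,v]}=a_vq_0+b_v$. Suppose $q_0$ is not constant. Since $S$ is closed, $q_{[0,v]}\to q_0$ pointwise as $v\to0$, so $a_v\to1$.

The segments $x+[0,v]$ and $x+v+[0,-v]$ coincide. Hence
\[
a_vq_0(x)+b_v=a_{-v}q_0(x+v)+b_{-v}.
\]
For small $v$ this reads $q_0(x+v)=Aq_0(x)+A'$ for all $x$, with $A>0$. Comparing the suprema and the infima of the two sides gives $A=1$ and $A'=0$. So $q_0$ is invariant under all small translations and is constant, a contradiction.
\end{proof}

\begin{proof}[Proof: (Theorem \ref{thm:hard}(a))]
Distances are in $\ell_\infty$. Since the error is below $1/4$, the set $S$ is nonempty and some point of $Q$ is at distance greater than $R$ from it. Let $D>R-\eta$ be the distance from $0$ to $S$, and let $B=D-2\eta\ge R/2$. The FPR of group $1$ is $0$ at budget $B$ and $1$ at budget $B+3\eta$.

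To bound the change for group $0$, enlarge the cube $[-B,B]^d$ by $3\eta$ one coordinate at a time. Before step $j$, the accepted agents form a closed set $A=S+K$, where $K$ is a box with $B_j(K)=B$. The step replaces $A$ by $A+[-3\eta,3\eta]e_j$. On a line parallel to $e_j$, the set $A$ is a union of intervals of length $2B\ge R$. The part of the line in $\Omega$ has length $64\Delta$, so it meets at most $64\Delta/R+1$ gaps of $A$. Each gap loses length at most $6\eta$. The step therefore raises the FPR of group $0$ by at most
\[
6\eta\Big(\frac1R+\frac1{64\Delta}\Big)\le\frac{12\eta}{R}=\frac1{50d}.
\]
The total increase is at most $1/50$. The unfairness values at the two budgets thus sum to at least $49/50$, and one of them is at least $0.49$.
\end{proof}

\begin{proof}[Proof: (Theorem \ref{thm:hard}(b))]
Let $\varepsilon$ be the larger of the two errors. We may assume $\varepsilon\le1/32$. Let $\varphi(K)$ be the average of $q_K$ over $\Omega$. Since $\Omega$ carries a quarter of the population, $\varphi(C)\ge1-4\varepsilon$. The truthful false negative rate is at most $2\varepsilon$. So for at least $d/2$ indices $j$, the average of $q_0$ over $Q+2\Delta e_j$ is at most $4\varepsilon$.

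Fix such a $j$, and let $K'=C_{j-1}+[-2\Delta,2\Delta]e_j$. Since $q_{K'}(x)\le q_0(x+2\Delta e_j)$, the average of $q_{K'}$ over $Q$ is at most $4\varepsilon$. The unfairness bound extends to $K'$ by \eqref{eq:lim}, so $\varphi(K')\le1/4+4\varepsilon$. Therefore
\[
\varphi(C_{j-1})-\varphi(K')\ge3/4-8\varepsilon\ge1/2 .
\]
Fix a draw $S$ and a line parallel to $e_j$ that meets $\Omega$ in a segment $I$. Let $A$ be the intersection of $S+C_{j-1}$ with the line. Let $\mu(b)$ be the length of the set of points of $I\setminus A$ within distance $b$ of $A$, with $\mu(b)=0$ if $A$ is empty.

At most two gaps of $A$ meet $I$ without being contained in it, and each contributes at most $4\Delta$ to $\mu(2\Delta)$. A gap of length $\ell$ contained in $I$ contributes $\min\{\ell,2b\}$ to $\mu(b)$, and $\min\{\ell,2R\}\ge\frac\rho2\min\{\ell,4\Delta\}$. Hence $\mu(R)\ge\frac\rho2(\mu(2\Delta)-8\Delta)$. Dividing by $64\Delta$ and averaging over lines and draws,
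\[
\varphi(C_{j-1})-\varphi(C_j)\ge\frac\rho2\Big(\varphi(C_{j-1})-\varphi(K')-\frac18\Big)\ge\frac{3\rho}{16}.
\]
For the remaining indices the left side is nonnegative. Summing over $j$ gives $4\varepsilon\ge3d\rho/32$, so $\varepsilon\ge3d\rho/128\ge d\rho/50$.
\end{proof}

\begin{proof}[Proof: (Theorem \ref{thm:hard}(c))]
Take $f$ and $s$ from the proof of Theorem~\ref{thm:price}(a), with $N=Q\cup\Omega$ and $P$ the support of the positive agents. Let $V_1$ and $V_0$ be the open $\Delta/2$-neighborhoods of $Q$ and $\Omega$ in $\ell_\infty$. They are disjoint, and $f$ vanishes on both. Under $W_sf$, both truthful FPRs are at most $d\rho$.

Let $g$ be a group with the smaller one, and put $f_t=f+t\mathbf 1_{V_g}$ for $t\in[0,1]$. Under $W_sf_t$, the truthful FPR of the other group remains at most $d\rho$. At $t=1$, that of group $g$ is at least $1-d\rho>d\rho$. By continuity, some $t$ makes the two equal, with common value at most $d\rho$.

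The truthful TPRs are equal because positive agents have the same distribution in both groups, and they are at least $1-d\rho$ because $f_t\ge f$. The PRs are then equal, since $y$ is independent of $g$. By Theorem~\ref{thm:main}, all three equalities hold for every balanced reach. For any reach inside $C$, the false negative rate is at most $d\rho$, and the FPR is at most $d\rho+1-r(C)\le d\rho(1+2\ln(1/\rho))$.
\end{proof}

\end{document}
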